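# On the finite termination of the Broyden class on piecewise linear functions with two pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Wächter proved that the BFGS method with an Armijo–Wolfe line search finds an unbounded direction of $|v_1^\intercal x|+v_2^\intercal x$ in finitely many iterations. We determine which other members of the Broyden class do so, and how long they can take. Let $\phi\ge0$ be the Broyden parameter ($0$ for BFGS, $1$ for DFP) and let $c_1$ be the Armijo constant. Every run terminates if and only if $\phi\le c_1/(1-c_1)$, so only BFGS terminates for all $c_1$. Below this threshold we find the worst-case number of iterations up to an additive constant. It is logarithmic in the scaled initial distance to the kink, and it becomes linear at the threshold. Above the threshold, convergence to a non-stationary point is possible exactly when $\phi>1$. We also extend the termination result to smooth and other convex functions within bounded distance of the two-piece function.

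## I. Introduction

The BFGS and DFP updates are the members $\phi=0$ and $\phi=1$ of Broyden's one-parameter class of quasi-Newton updates. On smooth problems, global convergence theory hardly separates BFGS from its neighbors in this class. With exact line searches all members generate the same iterates [5]. With Armijo–Wolfe steps on uniformly convex functions, Powell's convergence theorem for BFGS [11] extends to every $\phi\in[0,1)$ [4], although it was recently shown to fail for DFP [9].

On non-smooth problems, the theory has concentrated on BFGS, following the experiments of Lewis and Overton [7]. Guo and Lewis [6] treated convex functions with an isolated non-smooth minimizer. Xie [12] recently proved convergence on all norms and on sums of smooth and positively homogeneous convex functions. The same paper gives a polyhedral function on which BFGS converges to a non-stationary corner.

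The basic test of whether a method can leave a kink is the function $|v_1^\intercal x|+v_2^\intercal x$. Asl and Overton showed that the gradient method [1] and scaled memoryless BFGS [2] can stall on it, and that unscaled memoryless BFGS cannot [3]. Lewis and Zhang [8] ruled out stalling for full BFGS with their line search. Xie and Wächter [13] proved more: for every choice of Armijo–Wolfe steps, BFGS terminates with a direction along which the function is unbounded below. Their proof is by contradiction and gives no bound on the number of iterations.

In this paper we ask whether finite termination is shared by the Broyden class or is special to BFGS. To our knowledge the question has not been considered before. For $c_1<1/2$ the answer is as follows, where $R$ measures the initial distance to the kink.

| Broyden parameter | Worst case over all Armijo–Wolfe runs |
|---|---|
| $0\le\phi<c_1/(1-c_1)$ | termination after $\Theta(\log R)$ steps |
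| $\phi=c_1/(1-c_1)$ | termination after $\Theta(R)$ steps |
| $c_1/(1-c_1)<\phi\le1$ | no termination, but $f(x_k)\to-\infty$ |
| $\phi>1$ | convergence to a non-stationary point |

One function therefore singles out both classical updates. BFGS is the last member that terminates for every $c_1$, and DFP is the last member that never stalls.

Two of our results appear to be new even for BFGS. Its worst-case number of steps is
$$\frac{\log R}{\log\frac{1+c_1}{1-c_1}}+O(1),$$
and it also terminates finitely on smooth functions such as $\log(e^{u}+e^{-u})+v$.

We take from [13] the idea of following a few inner products in place of the whole matrix. Our potential functions are modifications of the decreasing sequence found there.

Section II describes the problem, and Section III reduces the algorithm to scalar recurrences. Section IV contains the main results. Section V gives exact numerical examples, and Section VI concludes.

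**Notation.** The $i$-th component of $x$ is $x^{(i)}$. The letter $C$ denotes positive constants that do not depend on the iteration index and may change from line to line.

## II. Description of the problem

Let $v_1,v_2\in\mathbb R^n$ be linearly independent and let $\omega:\mathbb R\to\mathbb R$ be convex. We consider
$$f(x)=\omega(v_1^\intercal x)+v_2^\intercal x. \tag{II.1}$$
When $\omega(u)=|u|$ we call $f$ the **two-piece function**. A function of the form (II.1) has no stationary points.

The algorithm starts from a point $x_0$ and a positive definite matrix $B_0$. With $H_k=B_k^{-1}$ and $g_k=\nabla f(x_k)$, step $k$ is
$$s_k=x_{k+1}-x_k=-\alpha_kH_kg_k,\qquad \alpha_k>0.$$
We write $y_k=g_{k+1}-g_k$ and
$$q_k=g_k^\intercal H_kg_k,\qquad d_k=-g_k^\intercal s_k=\alpha_kq_k,\qquad w_k=y_k^\intercal s_k,\qquad \Delta_k=f(x_k)-f(x_{k+1}).$$
For fixed $0<c_1<c_2<1$, the step must satisfy the **sufficient decrease** and **curvature** conditions
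$$\Delta_k\ge c_1d_k,\qquad w_k\ge(1-c_2)d_k. \tag{II.2}$$
The matrix is then updated by the Broyden formula [10, Section 6.3]
$$B_{k+1}=B_k-\frac{B_ks_ks_k^\intercal B_k}{s_k^\intercal B_ks_k}+\frac{y_ky_k^\intercal}{w_k}+\phi_k(s_k^\intercal B_ks_k)\,r_kr_k^\intercal,\qquad r_k=\frac{y_k}{w_k}-\frac{B_ks_k}{s_k^\intercal B_ks_k}.$$
It satisfies the secant equation $B_{k+1}s_k=y_k$, and it preserves positive definiteness when $\phi_k\ge0$. Since $B_ks_k=-\alpha_kg_k$, it can be written as
$$B_{k+1}=B_k-\frac{g_kg_k^\intercal}{q_k}+\frac{y_ky_k^\intercal}{w_k}+\phi_k\frac{\hat g_k\hat g_k^\intercal}{q_k},\qquad \hat g_k=g_k+\frac{d_k}{w_k}y_k. \tag{II.3}$$

**Assumption II.1.** The function $f$ is differentiable at every iterate, and $0\le\phi_k\le\phi$ for all $k$, where $\phi$ is a fixed number.

Our upper bounds allow $\phi_k$ to vary arbitrarily in this range. All of our constructions use $\phi_k\equiv\phi$.

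A step size is *acceptable* if (II.2) holds and $f$ is differentiable at the new point. A *run* is any sequence of iterates generated with acceptable step sizes. As in [13], the algorithm **terminates** when there is no acceptable step size. In that case $f$ is unbounded below along the search direction, because acceptable steps exist on any descent ray on which (II.1) is bounded below [7, Theorem 4.5].

The Armijo constant will enter through
$$\kappa=\frac{c_1}{1-c_1},\qquad\text{so that}\qquad \frac{\kappa}{1+\kappa}=c_1,\qquad 1+2\kappa=\frac{1+c_1}{1-c_1}.$$

## III. Iterative relations

Put $u_k=v_1^\intercal x_k$, $a_k=\omega'(u_k)$ and $\ell_k=|u_{k+1}-u_k|$. All gradients lie on the line $G(a)=av_1+v_2$, and $g_k=G(a_k)$. With the inner product $\langle p,p'\rangle_k=p^\intercal H_kp'$, define
$$h_k=\langle v_1,v_1\rangle_k,\qquad z_k=-\frac{\langle v_1,v_2\rangle_k}{h_k},\qquad \sigma_k=\langle v_2,v_2\rangle_k-\frac{\langle v_1,v_2\rangle_k^2}{h_k}.$$
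Then $h_k,\sigma_k>0$, and for all real $a,a'$,
$$\langle v_1,G(a)\rangle_k=h_k(a-z_k),\qquad \langle G(a),G(a')\rangle_k=h_k(a-z_k)(a'-z_k)+\sigma_k. \tag{III.1}$$
Thus $G(z_k)$ is the shortest vector on the line of gradients, and $\sigma_k$ is its squared length. The same squared distance is central to the analysis of smooth DFP in [9]. Any values $u_0,z_0\in\mathbb R$ and $h_0,\sigma_0>0$ can be obtained from suitable $x_0$ and $H_0$.

**Theorem III.1.** *Suppose step $k$ is taken. Then $a_k\ne z_k$, and with $\mu_k=1+\sigma_k/\big(h_k(a_k-z_k)^2\big)>1$ we have*
$$u_{k+1}-u_k=-\alpha_kh_k(a_k-z_k),\qquad h_{k+1}=\frac{u_{k+1}-u_k}{a_{k+1}-a_k}, \tag{III.2}$$
$$a_k-z_{k+1}=\mu_k(a_k-z_k),\qquad G(z_{k+1})^\intercal s_k=0, \tag{III.3}$$
$$\frac{\sigma_k}{\sigma_{k+1}}=\phi_k+\frac{1-\phi_k}{\mu_k}=1-(1-\phi_k)\frac{\sigma_k}{q_k}. \tag{III.4}$$
*Moreover, all steps lie in the plane $H_0\operatorname{span}\{v_1,v_2\}$.*

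*Proof of Theorem III.1.* The first formula in (III.2) follows from (III.1). We have $y_k=(a_{k+1}-a_k)v_1$, so $w_k=(a_{k+1}-a_k)(u_{k+1}-u_k)$. This number is positive, and hence $a_k\ne z_k$.

The secant equation reads $H_{k+1}v_1=s_k/(a_{k+1}-a_k)$. Multiplying it by $v_1^\intercal$ gives the formula for $h_{k+1}$. Multiplying it by $G(z_{k+1})^\intercal$ gives $G(z_{k+1})^\intercal s_k=0$. By (III.1), the latter says that $h_k(a_k-z_k)(z_{k+1}-z_k)=-\sigma_k$, which is the first formula in (III.3). Only one point of the line $G$ is orthogonal to $s_k$, and $\hat g_k$ is such a point. Therefore $\hat g_k=G(z_{k+1})$.

Let $p=H_kG(z_k)$. By (III.1) we have $y_k^\intercal p=0$, $g_k^\intercal p=\hat g_k^\intercal p=\sigma_k$ and $\sigma_k/q_k=1-1/\mu_k$. By (III.3) we have $G(z_k)=\hat g_k/\mu_k+(1-1/\mu_k)g_k$. Hence (II.3) gives
$$B_{k+1}p=G(z_k)-\Big(1-\frac1{\mu_k}\Big)g_k+\phi_k\Big(1-\frac1{\mu_k}\Big)\hat g_k=\Big(\phi_k+\frac{1-\phi_k}{\mu_k}\Big)\hat g_k .$$
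Multiplying by $\hat g_k^\intercal H_{k+1}$ proves (III.4).

Finally, $H_{k+1}v_1$ is parallel to $s_k$ and $H_{k+1}\hat g_k$ is parallel to $p$. So the plane $H_k\operatorname{span}\{v_1,v_2\}$, which contains $s_k$, does not depend on $k$. ∎

The Broyden parameter acts only on the scalar $\sigma_k$. This scalar increases if $\phi_k<1$, is conserved by DFP, and decreases if $\phi_k>1$.

For the two-piece function the relations simplify further. Define
$$b_k=\frac{1-z_k\operatorname{sgn}u_k}{2},\qquad e_k=\frac{\sigma_k}{4h_kb_k},\qquad R_k=\frac{|u_k|}{\sigma_k}.$$
In the notation of [13], $\delta_k=b_{k+1}$ and $\psi_k=2b_kR_k$.

**Lemma III.1.** *Let $f$ be the two-piece function. If step $k$ is taken, then $b_k,e_k>0$ and*
$$b_k+e_k+b_{k+1}=1,\qquad \ell_k=|u_k|+|u_{k+1}|=2\alpha_kh_kb_k=2h_{k+1},\qquad \frac{\sigma_k}{\sigma_{k+1}}=\frac{b_k+\phi_ke_k}{1-b_{k+1}}. \tag{III.5}$$
*The sufficient decrease condition is equivalent to each of the inequalities*
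$$(\kappa+b_{k+1})\,\ell_k\le(1+\kappa)|u_k|, \tag{III.6}$$
$$(\kappa+b_{k+1})R_{k+1}\le(b_k+\phi_ke_k)R_k. \tag{III.7}$$
*Conversely, if $b_k>0$ and $b_{k+1}:=1-b_k-e_k>0$, then every $\ell_k>|u_k|$ satisfying (III.6) comes from an acceptable step size.*

*Proof of Lemma III.1.* Here $a_k=\operatorname{sgn}u_k$, and $y_k\neq0$ forces $a_{k+1}=-a_k$. Thus $a_k(a_k-z_k)=2b_k$ and $a_k(a_k-z_{k+1})=2(1-b_{k+1})$. Now (III.2) gives the formulas for $\ell_k$ and shows that $b_k>0$. Since $\mu_k=1+e_k/b_k$, the rest of (III.5) follows from (III.3) and (III.4).

By (III.1), $q_k=4h_kb_k(b_k+e_k)$. Hence any step that crosses the kink has
$$d_k=2\ell_k(1-b_{k+1}),\qquad w_k=2\ell_k,\qquad \Delta_k=d_k-2|u_{k+1}|.$$
So the curvature condition holds for such a step whenever $b_{k+1}>0$, and sufficient decrease means that $(1+\kappa)|u_{k+1}|\le(1-b_{k+1})\ell_k$. Eliminating $|u_{k+1}|$ from this inequality gives (III.6). Eliminating $\ell_k$ and dividing by $\sigma_{k+1}$ gives (III.7). ∎

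## IV. Main results

Let $N_\phi(R)$ be the supremum of the number of steps over all runs on the two-piece function that satisfy Assumption II.1 and $R_0\le R$.

**Theorem IV.1 (Main result).** *Let $f$ be the two-piece function, and let $0<c_1<c_2<1$ and $\phi\ge0$.*

*(a) If $\phi<\kappa$, then every run terminates, and as $R\to\infty$,*
$$N_\phi(R)=\frac{\log R}{\log\lambda}+O(1),\qquad \lambda=\min\Big\{\frac{1+c_1}{1-c_1},\ \frac\kappa\phi\Big\},$$
*where $\kappa/0=\infty$.*

*(b) If $\phi=\kappa$, then every run terminates, and $N_\phi(R)=\Theta(R)$ as $R\to\infty$.*

*(c) If $\phi>\kappa$, then there are infinite runs. If in addition $\phi\le1$, all of them satisfy $f(x_k)\to-\infty$. If instead $\phi>1$, some of them converge to a non-stationary point.*

*The implied constants depend only on $c_1$ and $\phi$.*

We begin with the upper bounds. Inequality (III.7) sets $\phi$ on its right side against $\kappa$ on its left side, and this comparison is the source of the threshold.

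**Lemma IV.1.** *Let $\phi\le\kappa$ and $\gamma=c_1/(2\max\{1,\phi\})$. If a run on the two-piece function takes $N\ge3$ steps, then $N\le2+R_0/(c_1\gamma)$. If $\phi<\kappa$, then also*
$$N\le3+\frac{\log\big(R_0/(\gamma c_1^{1+\kappa})\big)}{\log\lambda}.$$

*Proof of Lemma IV.1.* For $k\le N-2$ the numbers $b_k,e_k,b_{k+1}$ are positive and sum to $1$. Let $k\le N-3$. Then $e_{k+1}<1$, and (III.6) gives $\ell_k\le|u_k|/c_1$. Hence
$$\sigma_{k+1}=2\ell_kb_{k+1}e_{k+1}\le 2|u_k|b_{k+1}/c_1 .$$
By (III.4), $\sigma_k\le\max\{1,\phi\}\,\sigma_{k+1}$. Therefore
$$R_k\ge b_{k+1}R_k\ge\gamma\qquad(k\le N-3). \tag{IV.1}$$

Put $X_k=\kappa+b_k$. By (III.7) and (IV.1), for $k\le N-3$,
$$X_kR_k-X_{k+1}R_{k+1}\ge\kappa(1-e_k)R_k\ge\kappa b_{k+1}R_k\ge\kappa\gamma.$$
Summing gives $(N-2)\kappa\gamma\le(1+\kappa)R_0$, which is the first bound.

Now let $\phi<\kappa$, so that $\lambda>1$. For $k\le N-2$,
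$$\lambda(b_k+\phi e_k)\le(1+2\kappa)b_k+\kappa e_k=X_k\Big[1+\kappa\Big(1-\frac{X_{k+1}}{X_k}\Big)\Big]\le X_k\Big(\frac{X_{k+1}}{X_k}\Big)^{-\kappa}.$$
The equality uses $b_k+e_k+b_{k+1}=1$, and the last inequality holds because $t^{-\kappa}$ lies above its tangent at $t=1$. Together with (III.7), this yields
$$X_{k+1}^{1+\kappa}R_{k+1}\le\lambda^{-1}X_k^{1+\kappa}R_k .$$
Iterating up to index $N-3$ and using (IV.1), we get $\kappa^{1+\kappa}\gamma\le\lambda^{-(N-3)}(1+\kappa)^{1+\kappa}R_0$. This is the second bound. ∎

The two terms in the definition of $\lambda$ correspond to two kinds of slow run. In one, $b_k$ stays near $1/2$. In the other, it stays near $0$.

**Lemma IV.2.** *Let $\phi\le\kappa$. Then $N_\phi(R)\ge\log R/\log(1+2\kappa)-O(1)$. If $\phi>0$, then for every $m\ge1$ there is a run with at least $m$ steps for which $R_0\le C(\kappa/\phi)^m$ when $\phi<\kappa$, and $R_0\le Cm$ when $\phi=\kappa$. The constants depend only on $c_1$ and $\phi$.*

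*Proof of Lemma IV.2.* Given $b_0\in(0,1)$ and $e_0>0$, choose initial data with these values and with $|u_0|=2h_0(1-b_0)/(1+\kappa)$. Then
$$R_0\le\frac1{b_0e_0}. \tag{IV.2}$$
As long as $b_{k+1}=1-b_k-e_k$ is positive, take the step that gives equality in (III.6). It is acceptable by Lemma III.1. By induction,
$$|u_k|=\frac{2h_k(1-b_k)}{1+\kappa},\qquad \frac{h_{k+1}}{h_k}=\frac{1-b_k}{\kappa+b_{k+1}}.$$
Substituting $\sigma_k=4h_kb_ke_k$ into the last formula of (III.5), we obtain
$$\frac{e_{k+1}}{e_k}=\frac{1-b_{k+1}}{1-b_k}\cdot\frac{1+\kappa/b_{k+1}}{1+\phi e_k/b_k}. \tag{IV.3}$$

*First family.* Let $b_0=1/2$ and $e_0=2/R$, so that $R_0\le R$. Put $S_k=e_0+\dots+e_k$. Since $b_{k+1}-\frac12=-(b_k-\frac12)-e_k$, both $b_k$ and $b_{k+1}$ are within $S_k$ of $1/2$. By (IV.3), there are constants $\eta\in(0,1/4)$ and $C$ such that
$$S_k\le\eta\quad\Longrightarrow\quad 1+\kappa\le \frac{e_{k+1}}{e_k}\le(1+2\kappa)\exp(CS_k).$$
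Let $R\ge2/\eta$, and let $m$ be the first index with $S_m>\eta$. The run takes at least $m$ steps. The lower bound on the ratios gives $S_k\le e_k/c_1$ for $k\le m$, and so $\sum_{k<m}S_k\le\eta/c_1$. The upper bound then gives
$$c_1\eta<e_m\le\frac2R\,(1+2\kappa)^m\exp(C\eta/c_1),$$
which proves the first claim.

*Second family.* Let $\phi>0$. With $e_k=1-b_k-b_{k+1}$ and $t_k=b_{k+1}/e_k$, equation (IV.3) is equivalent to
$$1+t_k+\phi\Big(\frac1{b_k}-1\Big)=(1+t_{k+1})\Big(1+\frac\kappa{b_{k+1}}\Big). \tag{IV.4}$$
We solve it backward from $b_m=b_{m+1}=1/4$. Suppose that $0<b_{k+1}\le b_{k+2}\le1/4$. At $b_k=b_{k+1}$ we have $t_k\le t_{k+1}$, so the left side is smaller than the right side, because $\phi\le\kappa$. As $b_k\downarrow0$, the left side tends to infinity. Hence there is a solution $b_k\in(0,b_{k+1})$. The run started from the resulting pair $(b_0,e_0)$ follows this sequence, and it takes at least $m$ steps.

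All $e_k$ are at least $1/2$, so $t_{k+1}\le2b_{k+2}\le1/2$. Equation (IV.4) therefore shows that $b_{k+1}\le Cb_k$ for $k<m$, and this is trivially true for $k=m$. It follows that $t_{k+1}/b_{k+1}\le2C$ for $k<m$. Using (IV.4) once more, we find
$$\frac1{b_k}\le\frac\kappa\phi\cdot\frac1{b_{k+1}}+C\qquad(k<m).$$
Since $R_0\le2/b_0$ by (IV.2), the remaining claims follow. ∎

Above the threshold there are runs that repeat themselves up to a reflection and a change of scale. Self-similar runs are a familiar device in counterexamples for quasi-Newton methods; see, for instance, [12].

**Lemma IV.3.** *Let $\phi>\kappa$. Choose $b\in(0,1/2)$ with $\kappa\le\phi(1-2b)$, and put*
$$\tau=\frac{1-b}{b+\phi(1-2b)}.$$
*Start the algorithm on the two-piece function with $b_0=b$, $e_0=1-2b$ and $|u_0|=2\tau h_0/(1+\tau)$. Then the step size $\alpha_k=\tau/b$ is acceptable for every $k$, and*
$$b_k=b,\qquad(|u_k|,h_k,\sigma_k)=\tau^k(|u_0|,h_0,\sigma_0).$$
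*If $\phi>1$, then $\tau<1$ and the iterates converge.*

*Proof of Lemma IV.3.* The first step has $\ell_0=2\tau h_0=(1+\tau)|u_0|$, so it crosses the kink and $|u_1|=\tau|u_0|$. By (III.5), $b_1=b$, $h_1=\tau h_0$ and $\sigma_1=\tau\sigma_0$. Thus $R_1=R_0$, and (III.7) reduces to $\kappa\le\phi(1-2b)$. The step is therefore acceptable. The new data again satisfy the hypotheses, so the argument repeats.

If $\phi>1$, the denominator of $\tau$ exceeds $1-b$. Then $v_1^\intercal s_k$ and $v_2^\intercal s_k=-z_{k+1}v_1^\intercal s_k$ decay geometrically. These two numbers are linear coordinates of $s_k$ in the fixed plane of Theorem III.1. Hence $\sum_k\|s_k\|<\infty$. ∎

It remains to rule out stalling for $\phi\le1$. This requires neither convexity nor the form (II.1). For BFGS, the divergence of $f(x_k)$ in the next lemma can also be deduced from [12, Theorem 2]. Our argument covers the whole range up to and including DFP. Like Powell's [11], it compares upper and lower bounds on $\det B_k$.

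**Lemma IV.4.** *Let $\phi\le1$, and consider an infinite run on an arbitrary function $f$. Suppose the gradients $g_k$ are bounded and there is a vector $\xi$ with $g_k^\intercal\xi=1$ for all $k$. Then*
$$\liminf_{N\to\infty}\frac{f(x_0)-f(x_N)}N\ge\frac{c_1(1-c_2)}{\xi^\intercal B_0\xi}.$$

*Proof of Lemma IV.4.* Let $\beta_k=\xi^\intercal B_k\xi$. Since $y_k^\intercal\xi=0$, formula (II.3) gives $\beta_{k+1}=\beta_k-(1-\phi_k)/q_k\le\beta_k$. By the Cauchy–Schwarz inequality, $q_k\ge1/\beta_k\ge1/\beta_0$.

The BFGS update multiplies the determinant by $w_k/(s_k^\intercal B_ks_k)=w_kq_k/d_k^2$, and the last term in (II.3) is positive semidefinite. With $c=(1-c_2)/\beta_0$, it follows that
$$\det B_N\ge\det B_0\prod_{k<N}\frac c{d_k}.$$

The vectors $\hat g_k$ are bounded, because $d_k/w_k\le1/(1-c_2)$. So (II.3) also gives
$$B_N\preceq CN\,I+\sum_{k<N}\frac{y_ky_k^\intercal}{w_k}=AA^\intercal .$$
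Here $A$ has $n$ columns of squared norm $CN$ and, for each $k<N$, one column of squared norm at most $C/d_k$. By the Cauchy–Binet formula, $\det AA^\intercal$ is a sum of $\binom{n+N}{n}$ squared minors. Applying Hadamard's inequality to the largest of them, we find a set $J\subset\{0,\dots,N-1\}$ with $|J|\le n$ such that
$$\det B_N\le CN^{2n}\prod_{k\in J}\frac1{d_k}.$$

Comparing the two bounds gives $\prod_{k<N,\,k\notin J}d_k\ge c^N/(CN^{2n})$. By the inequality of arithmetic and geometric means, $\liminf_N N^{-1}\sum_{k<N}d_k\ge c$. The claim now follows from $\Delta_k\ge c_1d_k$. ∎

*Proof of Theorem IV.1.* Lemma IV.1 gives termination and the upper bounds in (a) and (b). Lemma IV.2 gives the matching lower bounds, where in (a) we use whichever family has more steps. Lemma IV.3 gives the infinite runs in (c). They converge when $\phi>1$, and the limit is non-stationary because $f$ has no stationary points. When $\phi\le1$, Lemma IV.4 applies with any $\xi$ such that $v_1^\intercal\xi=0$ and $v_2^\intercal\xi=1$. ∎

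**Remark IV.1.** Like the theorem of [13], Theorem IV.1 concerns all acceptable steps, and a particular line search may do better. Consider the bracketing search of [7, Algorithm 4.6]. It tries $\alpha=1$, doubles while only the curvature condition fails, and bisects once sufficient decrease has failed. *With this search, every run on the two-piece function terminates if $\phi<1$, but convergence to a non-stationary point still occurs for every $\phi>\max\{1,\kappa\}$.*

To prove the first claim, suppose that the run is infinite, so that $0<b_k<1$ for all $k$. Doubling stops at the first trial step that crosses the kink. For $k\ge1$, the unit step changes $u_k$ by $2h_kb_k<\ell_{k-1}$. Hence $\ell_k\le\max\{\ell_{k-1},2|u_k|\}$, which means that $|u_{k+1}|\le\max\{|u_{k-1}|,|u_k|\}$. Consequently $q_k=2\ell_{k-1}b_k(1-b_{k+1})$ is bounded. But (III.4) gives $1/\sigma_{k+1}\le1/\sigma_k-(1-\phi)/q_k$, so $1/\sigma_k$ would become negative.

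For the second claim, note that the step size $\tau/b$ in Lemma IV.3 is continuous in $b$ and tends to infinity as $b\downarrow0$. We can therefore make it a power of $2$. Since $\tau<1$, half of this step does not reach the kink. The search thus doubles up to $\tau/b$ and accepts it.

**Remark IV.2.** Lemma IV.4 applies to a continuous piecewise linear function with any finite number of pieces. Suppose that an infinite run with $\phi\le1$ converges to $x^*$. Then $0$ lies in the affine hull of the gradients of the pieces that meet at $x^*$. Otherwise some $\xi$ would have inner product $1$ with all of these gradients, and the lemma, applied to a tail of the run, would give $f(x_k)\to-\infty$. In particular, on $\|x\|_1$ no method between BFGS and DFP can converge to a point other than $0$. The example in [12] shows that the affine hull cannot be replaced by the convex hull.

Our second theorem shows that finite termination, and its threshold, do not depend on the presence of a kink. It covers $\omega(u)=\sqrt{1+u^2}$, $\omega(u)=\log(e^u+e^{-u})$, the Huber function, and every convex piecewise linear $\omega$ with extreme slopes $\pm1$.

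**Theorem IV.2.** *Let $f$ be given by (II.1), where $\omega$ is convex and $\omega(u)-|u|$ is bounded. Let $\phi<1$.*

*(a) If $\phi<\kappa$, then every run terminates. In particular, BFGS terminates for all $0<c_1<c_2<1$.*

*(b) If $\phi>\kappa$, then there is a nonempty open set of pairs $(x_0,H_0)$ such that an infinite run starts from each pair in it for which $f$ is differentiable at $x_0$.*

Adding a constant to $\omega$, we may assume that $|u|\le\omega(u)\le|u|+M$. Then $|a_k|\le1$. Let $F(u,z)=\omega(u)-zu$, which is nonnegative for $|z|\le1$. The point $u_k$ minimizes $F(\cdot,a_k)$, so
$$0\le|u_k|-a_ku_k\le F(u_k,a_k)\le\omega(0)\le M. \tag{IV.5}$$
By (III.3), we have $v_2^\intercal s_k=-z_{k+1}(u_{k+1}-u_k)$ and $d_k=\ell_k|a_k-z_{k+1}|$. With the curvature condition, this gives
$$\Delta_k=F(u_k,z_{k+1})-F(u_{k+1},z_{k+1}),\qquad |z_{k+1}-z_k|\le|a_k-z_{k+1}|\le\frac{|a_{k+1}-a_k|}{1-c_2}. \tag{IV.6}$$

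**Lemma IV.5.** *Under the hypotheses of Theorem IV.2, an infinite run has $|z_k|<1$ for all $k$. The sequence $\sigma_k$ increases, both $q_k$ and $\ell_k$ tend to infinity, and for $k\ge1$,*
$$\sigma_k\le q_k\le C\ell_{k-1},\qquad \ell_k\le C\ell_{k-1}\,d_k/q_k. \tag{IV.7}$$

*Proof of Lemma IV.5.* Suppose that $z_k\le-1$. Then $a_k>z_k$, so $z_{k+1}<z_k$ and $u_{k+1}<u_k$, and the same holds at every later step. By (IV.6), $a_j-a_{j+1}\ge(1-c_2)(-1-z_{k+1})>0$ for all $j\ge k$. This contradicts $|a_j|\le1$. The case $z_k\ge1$ is symmetric.

For $k\ge1$, (IV.6) gives
$$|a_k-z_k|\le|a_k-a_{k-1}|+|a_{k-1}-z_k|\le C|a_k-a_{k-1}|,$$
so $h_k|a_k-z_k|\le C\ell_{k-1}$ by (III.2). Now (IV.7) follows from (III.1) and the identities
$$q_k=h_k|a_k-z_k|\,|a_k-z_{k+1}|,\qquad \ell_k=h_k|a_k-z_k|\,d_k/q_k.$$
Finally, (III.4) gives $1/\sigma_{k+1}\le1/\sigma_k-(1-\phi)/q_k$. So $\sigma_k$ increases and $\sum_k1/q_k<\infty$. Thus $q_k\to\infty$, and $\ell_k\to\infty$ by (IV.7). ∎

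*Proof of Theorem IV.2.* (a) Suppose that the run is infinite. Since $F$ is affine in $z$, (III.3) and (IV.5) give
$$F(u_k,z_k)=\frac1{\mu_k}F(u_k,z_{k+1})+\Big(1-\frac1{\mu_k}\Big)F(u_k,a_k)\ge\frac1{\mu_k}F(u_k,z_{k+1}).$$
By (III.4), it follows that
$$\frac{\sigma_k}{\sigma_{k+1}}F(u_k,z_{k+1})\le\phi_kF(u_k,z_{k+1})+(1-\phi_k)F(u_k,z_k)\le F(u_k,z_k)+\phi|z_{k+1}-z_k||u_k|.$$
Hence the nonnegative numbers $\Phi_k=F(u_k,z_k)/\sigma_k$ satisfy
$$\Phi_{k+1}\le\Phi_k+\frac{\phi|z_{k+1}-z_k||u_k|}{\sigma_k}-\frac{\Delta_k}{\sigma_{k+1}}. \tag{IV.8}$$
Let $\varepsilon=(\kappa-\phi)/2$ and
$$V_k=\Phi_k+\frac{(\kappa+\phi)|u_k|+\varepsilon\ell_{k-1}}{\sigma_k}\ge0.$$
We claim that for all large $k$,
$$V_{k+1}\le V_k-\frac{\varepsilon\ell_{k-1}}{2\sigma_k}. \tag{IV.9}$$
By (IV.7) the decrement is bounded away from zero, so (IV.9) gives a contradiction. We prove it separately for two kinds of steps.

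*Steps with $d_k\le\sqrt{q_k}$.* Along these steps, Lemma IV.5 gives $1+\ell_k=o(\ell_{k-1})$. From (IV.5) and the identity
$$(a_{k+1}-a_k)u_k=(a_{k+1}u_{k+1}-a_ku_k)-a_{k+1}(u_{k+1}-u_k)$$
we get $|a_{k+1}-a_k||u_k|\le M+2\ell_k$. So $|z_{k+1}-z_k||u_k|\le C(1+\ell_k)$ by (IV.6). Using (IV.8), $\sigma_{k+1}\ge\sigma_k$ and $|u_{k+1}|\le|u_k|+\ell_k$, we obtain
$$V_{k+1}\le V_k+\frac{C(1+\ell_k)-\varepsilon\ell_{k-1}}{\sigma_k}.$$
This implies (IV.9) for large $k$.

*Steps with $d_k>\sqrt{q_k}$.* Along these steps $d_k\to\infty$. We first show that, for large $k$,
$$\Delta_k\ge2\kappa|u_{k+1}|-\varepsilon\big(|u_k|+|u_{k+1}|\big). \tag{IV.10}$$
Since $c_1d_k\le\Delta_k\le F(u_k,z_{k+1})\le2|u_k|+M$, we have $|u_k|\to\infty$ along these steps. By symmetry, assume that $u_k>0$. Then $1-a_k\le M/u_k\to0$. If $z_{k+1}>a_k$, then $c_1d_k\le F(u_k,z_{k+1})\le F(u_k,a_k)\le M$, which is false for large $k$. So $z_{k+1}<a_k$, and $u_{k+1}<u_k$ by (III.2) and (III.3). There are two cases.

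- If $u_{k+1}>0$, then $(1-c_2)d_k\le\ell_k(a_k-a_{k+1})\le u_k(1-a_{k+1})\le Mu_k/u_{k+1}$. Thus $u_{k+1}=o(u_k)$, and the right side of (IV.10) is eventually negative.
- If $u_{k+1}\le0$, we write the sufficient decrease condition as $\Delta_k\ge\kappa(d_k-\Delta_k)$. Here $d_k-\Delta_k=F(u_{k+1},a_k)-F(u_k,a_k)\ge(1+a_k)|u_{k+1}|-M$. This gives (IV.10), because $a_k\to1$ and $u_k\to\infty$.

From (IV.10) and $\ell_k\le|u_k|+|u_{k+1}|$ we get
$$(\kappa+\phi)|u_{k+1}|+\varepsilon\ell_k-\Delta_k\le2\varepsilon|u_k|.$$
Combining this with (IV.8), $|z_{k+1}-z_k|\le2$ and $\sigma_{k+1}\ge\sigma_k$, we find
$$V_{k+1}\le\Phi_k+\frac{(2\phi+2\varepsilon)|u_k|}{\sigma_k}=V_k-\frac{\varepsilon\ell_{k-1}}{\sigma_k}.$$
This completes the proof of (IV.9), and hence of (a).

(b) Take the run of Lemma IV.3 with $\kappa<\phi(1-2b)$. Both inequalities in (II.2) are strict along it, and $\tau>1$ because $\phi<1$. The vector $Y_k=(b_k,\ \sigma_k/h_k,\ R_k)$ has a constant value $Y^*$ on this run. We stabilize $Y^*$ by the choice of step. By Theorem III.1, $z_{k+1}$ and $\sigma_{k+1}$ do not depend on $\alpha_k$. So for $Y_k$ near $Y^*$ we may cross the kink with
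$$\ell_k=\frac{\sigma_{k+1}}{2b_{k+1}(1-b-b_{k+1})}. \tag{IV.11}$$

For the two-piece function, this rule defines a smooth map $Y_{k+1}=T(Y_k)$ near the fixed point $Y^*$. It gives $e_{k+1}=1-b-b_{k+1}$, and therefore $b_{k+2}=b$. The first two components of $Y_k$ thus evolve independently of the third, and they reach their fixed values after two steps. The third component obeys
$$R_{k+1}=\frac1{2b_{k+1}(1-b-b_{k+1})}-\frac{\sigma_k}{\sigma_{k+1}}R_k ,$$
where $\sigma_k/\sigma_{k+1}$ depends only on the first two components. The Jacobian of $T$ at $Y^*$ is therefore block triangular, with eigenvalues $0$, $0$ and $-1/\tau$. In a suitable norm, $T$ is a contraction on a small closed ball $\mathcal B$ around $Y^*$. We take $\mathcal B$ so small that on it both inequalities in (II.2) are strict, and $|u_k|$ and $|u_{k+1}|$ are comparable to $\sigma_k$.

For general $\omega$ we use the same rule, changing $\ell_k$ by at most $1$ if necessary to land at a point of differentiability. By (IV.5), $a_j=\operatorname{sgn}u_j+O(1/|u_j|)$. So for $Y_k\in\mathcal B$ and large $\sigma_k$, the ratios $\Delta_k/\sigma_k$, $d_k/\sigma_k$ and $w_k/\sigma_k$ differ from their two-piece values by $O(1/\sigma_k)$, uniformly on $\mathcal B$. The step is therefore acceptable, and Theorem III.1 gives $Y_{k+1}=T(Y_k)+O(1/\sigma_k)\in\mathcal B$. Since $\sigma_k$ increases, the run continues forever whenever $Y_0$ is in the interior of $\mathcal B$ and $\sigma_0$ is large enough. ∎

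## V. Numerical examples

The examples in this section are exact and can be checked by hand. Take $f(x)=|x^{(1)}|+x^{(2)}$ and $b=1/4$ in Lemma IV.3, with
$$H_0=\begin{pmatrix}4&-2\\-2&3\end{pmatrix},\qquad \tau=\frac3{1+2\phi},\qquad x_0=\Big(\frac{8\tau}{1+\tau},\,5\Big)^{\intercal},\qquad\alpha_k=4\tau.$$
Then $s_0=-4\tau(2,1)^\intercal$, $q_0=3$, $w_0=16\tau$ and $\hat g_0=(-\frac12,1)^\intercal$. Formula (II.3) gives
$$H_1=\tau\begin{pmatrix}4&2\\2&3\end{pmatrix},$$
which is a reflected and scaled copy of $H_0$. Every step has $\Delta_k/d_k=\phi/(2+\phi)$, and the curvature condition holds for all $c_2$. Table 1 lists four cases.

| $\phi$ | $\tau$ | $\alpha_k$ | $x_0^{(1)}$ | Valid for | Behavior |
|---|---|---|---|---|---|
| $0$ (BFGS) | $3$ | $12$ | $6$ | $c_1=0$ only | $f(x_k)$ is constant |
| $1/4$ | $2$ | $8$ | $16/3$ | $c_1\le1/9$ | widening zigzag |
| $1$ (DFP) | $1$ | $4$ | $4$ | $c_1\le1/3$ | $x_k=(4(-1)^k,\,5-4k)$ |
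| $5/2$ | $1/2$ | $2$ | $8/3$ | $c_1\le5/9$ | $x_k\to(0,1)$ |

*Table 1: Infinite runs on the two-piece function.*

The first row is a limiting case, which shows that the hypothesis $c_1>0$ in [13] cannot be dropped. The last row is produced by the bracketing search and stays in the half-plane $x^{(2)}>0$. It is therefore also a run on $\|x\|_1$ that converges to a point other than the minimizer. For BFGS this is impossible [12].

Finally, Theorem IV.2(a) fails if we only assume that $\omega(u)/|u|\to1$. Let $\omega(u)=|u|-2\sqrt{|u|}$ for $|u|\ge1$, and $\omega(u)=-1$ otherwise. This function is convex and continuously differentiable. The values
$$u_k=4^k,\qquad a_k=1-2^{-k},\qquad z_k=1-\tfrac23\,2^{-k},\qquad h_k=\tfrac34\,8^k,\qquad\sigma_k=\tfrac1{12}\,2^k$$
satisfy the relations of Theorem III.1 with $\phi_k=0$, $\mu_k=2$ and $\alpha_k=12$. They give $d_k=2^{k+1}$, $\Delta_k=d_k/2$ and $w_k=3d_k/4$. So BFGS has an infinite run on this function whenever $c_1\le1/2$ and $c_2\ge1/4$.

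## VI. Conclusion

We have determined the worst-case behavior of the Broyden class with $\phi\ge0$ on the two-piece function. Finite termination holds exactly for $\phi\le c_1/(1-c_1)$, so with the common choice $c_1=10^{-4}$ it is guaranteed only for updates very close to BFGS. The weaker property of never stalling holds up to and including DFP, and it persists for any number of pieces as long as the function has a direction of constant nonzero slope. Both boundaries come from the evolution of the single scalar $\sigma_k$.

Theorem IV.2 does not cover the critical value $\phi=c_1/(1-c_1)$. We do not know whether termination at this value depends on how the kink is smoothed.

## References

[1] A. Asl and M. L. Overton. Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. *Optim. Methods Softw.* 35 (2020), 223–242.

[2] A. Asl and M. L. Overton. Analysis of limited-memory BFGS on a class of nonsmooth convex functions. *IMA J. Numer. Anal.* 41 (2021), 1–27.

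[3] A. Asl and M. L. Overton. Memoryless BFGS on a nonsmooth convex function: two new results. arXiv:2611.10284, 2026.

[4] R. H. Byrd, J. Nocedal and Y. Yuan. Global convergence of a class of quasi-Newton methods on convex problems. *SIAM J. Numer. Anal.* 24 (1987), 1171–1190.

[5] L. C. W. Dixon. Quasi-Newton algorithms generate identical points. *Math. Program.* 2 (1972), 383–387.

[6] J. Guo and A. S. Lewis. Nonsmooth variants of Powell's BFGS convergence theorem. *SIAM J. Optim.* 28 (2018), 1301–1311.

[7] A. S. Lewis and M. L. Overton. Nonsmooth optimization via quasi-Newton methods. *Math. Program.* 141 (2013), 135–163.

[8] A. S. Lewis and S. Zhang. Nonsmoothness and a variable metric method. *J. Optim. Theory Appl.* 165 (2015), 151–171.

[9] B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang. On the nonconvergence of the DFP method. arXiv:2608.21708, 2026.

[10] J. Nocedal and S. J. Wright. *Numerical Optimization*, second edition. Springer, 2006.

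[11] M. J. D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*, SIAM–AMS Proceedings IX, 1976, 53–72.

[12] Y. Xie. BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599, 2026.

[13] Y. Xie and A. Wächter. On the convergence of BFGS on a class of piecewise linear non-smooth functions. arXiv:1712.08571, 2017.
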